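# Sharp Subquadratic Depth Bounds for Piecewise Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise polynomial network with $W$ parameters and $L$ layers has VC dimension $O(WL\log W+WL^2)$. We show that the quadratic term can be divided by $\log(2+L/\log W)$ in two settings. The first is an arbitrary architecture whose weights are chosen independently, from arbitrary distributions. The second is the ordinary VC dimension of bit extraction architectures. Both results follow from an improved bound on the number of pieces of a network along a line.

For wide networks we prove a matching lower bound. If $\log W=L/(\log L)^\alpha$ with $0<\alpha<1/4$, the exact order in both settings is $WL^2/\log\log L$, strictly between the classical upper and lower bounds. Throughout the range $\log W\le L\le W^{o(1)}$, any further saving by an unbounded factor would prove $\mathrm{VP}\ne\mathrm{VNP}$. Whether the saving holds for the ordinary VC dimension of every architecture remains open.

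## 1 MOTIVATION

How many labels can one real parameter of a deep network control? Bartlett, Maiorov and Meir [BMM98] bounded the VC dimension of piecewise polynomial networks by $O(WL\log W+WL^2)$, and constructed networks of VC dimension $\Omega(WL)$. Bartlett, Harvey, Liaw and Mehrabian [BHLM19] raised the lower bound to $\Omega(WL\log(W/L))$ and removed the quadratic term for piecewise linear activations. They left the gap open for pieces of degree two or more.

The quadratic term is already present when only one quantity varies. A unit in layer $i$ computes a piecewise polynomial of degree exponential in $i$, so it might cut each existing piece into exponentially many new ones. Multiplying over the layers gives $2^{O(L\log W+L^2)}$ pieces. This estimate underlies the depth separation of Telgarsky [Tel16] and the limit on bit extraction in [BHLM19].

We show that a network cannot use its full degree in every layer. Put

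$$
B(L,W)=\frac{L(L+\log W)}{\log(2+L/\log W)}\ \asymp\ L\log W+\frac{L^2}{\log(2+L/\log W)} .
$$

We prove that every network has $2^{O(B)}$ pieces along a line, with no restriction on its fan-in or on the size of its weights. When $W$ is polynomial in $L$, the exponent is $O(L^2/\log L)$.

We draw two consequences. First, for every architecture, independently chosen weights can make the labels of at most $O(WB)$ points uniformly random. The same bound governs the sample complexity of Bayesian learning under any product prior. Second, the ordinary VC dimension is $O(WB)$ for architectures that first select a real number and then pass it through a small decoder. The lower bound constructions of [BMM98, BHLM19] use independent weights, and both proceed by selecting and decoding.

We then show that $B$ is the correct order, unconditionally for a range of wide networks, and for all $\log W\le L\le W^c$ if $\mathrm{VP}=\mathrm{VNP}$. The unconditional result uses a recent sparse representation of a truncated theta series, due to Frijio [Fri26].

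Our upper bound uses Pólya's criterion [Pol22] for counting zeros with Wronskians. Koiran, Portier and Tavenas [KPT15] applied Wronskians to count the real roots of arithmetic expressions. The new point here is that one collection of Wronskians controls all the branches that a network can take during many consecutive layers. The connection between real roots and the complexity of the permanent goes back to Koiran [Koi11]; see also [KPTT15].

We do not settle the original question in full. For arbitrary architectures with arbitrarily correlated weights, we do not improve the upper bound of [BMM98].

## 2 UPPER BOUNDS

We use the model of [BMM98]. A network is a directed acyclic graph whose computation units are arranged in at most $L$ layers. Edges may skip layers. A unit applies its activation function to its *net input* $\sum_e w_ez_e+w_0$. The output unit has the identity activation. Every other activation is piecewise polynomial, with at most $p$ break-points and degree at most $l$.

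There are $W\ge2$ weights and biases, and $L\le W$. We write $f(x,a)$ for the output on input $x$ with parameters $a\in\mathbf R^W$. The *label* of $x$ is $1$ if $f(x,a)>0$ and $0$ otherwise. The integers $p,l\ge1$ are fixed, constants may depend on them, and $\kappa=l+1$. Logarithms are to base 2. Note that $B\ge L\log W$.

**Definition 1** *The VC dimension of a network, $\mathrm{VCdim}$, is the largest $m$ for which some $m$ inputs receive all $2^m$ label vectors as $a$ varies. Its independent-weight dimension, $\mathrm{Idim}$, is the largest $m$ for which there are $m$ inputs and a product probability measure on $\mathbf R^W$ under which the label vector is uniform on $\{0,1\}^m$.*

Clearly $\mathrm{Idim}\le\mathrm{VCdim}$. The marginal distributions in this definition are unrestricted. They may be point masses, and they may involve numbers of any size or precision.

We first record the form of Pólya's criterion that we need.

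**Lemma 2.1** *Let $V$ be an $r$-dimensional space of real univariate polynomials of degree at most $D$. There is a set of at most $r^2D$ points such that, on any open interval avoiding this set, every nonzero member of $V$ has at most $r-1$ zeros.*

PROOF Let $g_1,\dots,g_r$ be a basis, and let $\omega_j$ be the Wronskian of $g_1,\dots,g_j$. Each $\omega_j$ is a nonzero polynomial of degree at most $jD$. Take the set of all their real roots.

It remains to show that, for smooth functions whose Wronskians $\omega_1,\dots,\omega_r$ do not vanish on an interval, a nontrivial linear combination $g$ has at most $r-1$ zeros there. This is clear if $g$ is a multiple of $g_1$. Otherwise $(g/g_1)'$ is a nontrivial combination of $(g_2/g_1)',\dots,(g_r/g_1)'$. The successive Wronskians of these functions are $\omega_j/g_1^j$ for $2\le j\le r$. By induction $(g/g_1)'$ has at most $r-2$ zeros, and Rolle's theorem completes the proof. ∎

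Our main result is the following.

**Theorem 2.1** *Suppose that every input and every parameter of a network is an affine function of a real variable $t$. There is a finite set $Z\subset\mathbf R$ such that, on each component of $\mathbf R\setminus Z$, every unit uses a fixed polynomial piece and the label is constant. It can be chosen so that*

$$
|Z|+1\le N:=2^{C\,B(L,W)},
$$

*where $C$ depends only on $p$ and $l$.*

For example, a network of size $n^{O(1)}$ that computes the last binary digit of each integer in $[0,2^n)$ must have depth $\Omega(\sqrt{n\log n})$. The estimate in [BHLM19] gives $\Omega(\sqrt n)$.

The idea is to treat the layers in blocks. At the start of a block, the available signals have very high degree in $t$, but there are few of them. Every net input in the block is a polynomial of much smaller degree in these signals, whichever pieces the units select. All such polynomials lie in one linear space of moderate dimension. We pay for the high degree once, by applying Lemma 2.1 to that space. After that, the number of new break-points depends only on its dimension.

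PROOF OF THEOREM 2.1 Fix a block length $T\ge1$. We build $Z$ block by block, starting with the empty set.

Suppose that layers $1,\dots,i$ have been treated, where $0\le i<L$. Let $I$ be one of the current open intervals, so that all units in these layers use fixed pieces on $I$. By induction on $j$, a net input in layer $j\le i$ is a polynomial in $t$ of degree at most $\kappa^j$. Hence the outputs of all these units have degree at most $\kappa^L$.

Call these output polynomials, together with $t$ itself, the *generators*. There are at most $W$ of them. For $1\le s\le\min(T,L-i)$, let $V_s$ be the span of the monomials of degree at most $\kappa^s$ in the generators. Put $H=pW+1$. Then

$$
r_s:=\dim V_s\le H^{\kappa^s},
$$

and the members of $V_s$ have degree at most $\kappa^{2L}$ in $t$.

Consider any subinterval of $I$ on which the pieces in layers $i+1,\dots,i+s-1$ are fixed. We claim that every net input in layer $i+s$ agrees there with a member of $V_s$. The weights, biases and network inputs have degree at most one in the generators. Thus for $s=1$ a net input has degree at most $2\le\kappa$ in the generators. For $s>1$ its degree is at most $l\kappa^{s-1}+1\le\kappa^s$, by induction. The member of $V_s$ depends on the selected pieces, but the space $V_s$ does not.

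Apply Lemma 2.1 to each $V_s$, and add to $Z$ all the resulting points that lie in $I$. This splits $I$ into at most

$$
1+\sum_s r_s^2\kappa^{2L}\le 2T\,H^{2\kappa^T}\kappa^{2L} \tag{1}
$$

open intervals. On each of them, every nonzero member of $V_s$ has at most $r_s-1$ zeros.

Now treat the layers of the block in order. Regard $0$ as a break-point of the output unit. On a current interval, a net input in layer $i+s$, minus a break-point, belongs to $V_s$. If this difference is identically zero, it causes no change of piece. Otherwise we add its zeros in the interval to $Z$. There are at most $pW$ such differences, so the layer multiplies the number of intervals by at most

$$
1+pW(r_s-1)\le H^{1+\kappa^s}. \tag{2}
$$

We have $\sum_{s\le T}\kappa^s\le2\kappa^T$ and $\log(2T)\le T\le\kappa^T$. By (1) and (2), a whole block therefore multiplies the number of intervals by at most $\kappa^{2L}H^{6\kappa^T}$. Consequently

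$$
\log(|Z|+1)\le\left\lceil\frac LT\right\rceil\left(2L\log\kappa+6\kappa^T\log H\right). \tag{3}
$$

Choose $T=\lceil\log_\kappa(2+L/\log W)\rceil$. The second factor in (3) is then $O(L+\log W)$. Since $T\le2L$, the first factor is at most $3L/T$. This proves the theorem. ∎

We next allow all the parameters to vary.

**Theorem 2.2** *Fix any network and any $m\ge1$ inputs. Draw the parameters from a product probability measure, and let $q(y)$ be the probability of the label vector $y$. With $N$ as in Theorem 2.1,*

$$
\sum_y q(y)^{1-1/W}\le 2mN. \tag{4}
$$

*In particular:*

1. *The label vector has entropy at most $W\log(2mN)$.*
2. *For every $\delta\in(0,1)$, some set of at most $(2mN/\delta)^W$ label vectors has probability at least $1-\delta$.*
3. *$\mathrm{Idim}=O(W\,B(L,W))$.*

PROOF Let $Q$ be the product measure. Let $\pi_i$ be the projection that deletes coordinate $i$, and let $Q_i$ be the product of the remaining marginals. Write $E_y$ for the set of parameters that give the label vector $y$. This set and its projections are semialgebraic, and hence measurable.

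The Loomis–Whitney inequality for product measures [LW49, Fin92] states that $Q(E)^{W-1}\le\prod_iQ_i(\pi_iE)$. The inequality between arithmetic and geometric means then gives

$$
q(y)^{1-1/W}\le\frac1W\sum_{i=1}^WQ_i(\pi_iE_y).
$$

Apply Theorem 2.1 to each of the $m$ inputs. It shows that a line in parameter space meets at most $2mN$ of the sets $E_y$, counting both open intervals and their endpoints. Therefore $\sum_yQ_i(\pi_iE_y)\le2mN$ for every $i$, and (4) follows.

If $Y$ is the random label vector, (4) says that $\mathbf E\,q(Y)^{-1/W}\le2mN$. Jensen's inequality gives the first assertion. By Markov's inequality, $q(Y)\ge(\delta/2mN)^W$ with probability at least $1-\delta$, which gives the second. If $Y$ is uniform, then $m\le W\log(2mN)$. Hence $m=O(W\log(WN))=O(WB)$. ∎

Theorem 2.1 applies to every line. So (4) also holds for affine images of product measures on $\mathbf R^W$, including all Gaussian distributions.

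For bit extraction architectures we can dispense with probability. Say that a network has a *bottleneck* if its computation units can be divided into a *front* and a *decoder* with the following properties. The decoder contains the output unit, no edge leads from the decoder to the front, and all edges from the front to the decoder leave one unit. The network inputs may feed both parts, and all parameters in both parts are adjustable.

**Theorem 2.3** *Suppose that a network has a bottleneck, that its front has $L_0$ layers, and that its decoder has $W'$ parameters. Then*

$$
\mathrm{VCdim}=O\left(W\,B(L,W)+WL_0^2+W'^2\right).
$$

PROOF We use two standard facts about $s$ polynomials of degree at most $d$, where $d\ge2$ ([BPR06], Chapters 5 and 7).

(i) In $n$ variables, their sign conditions have at most $(O(sd))^n$ connected components in total.

(ii) In variables $(\theta,z)\in\mathbf R^n\times\mathbf R$, there is a partition of $\mathbf R^n$ into $(sd)^{O(n)}$ sets, on each of which the set of sign vectors attained as $z$ varies does not depend on $\theta$. This follows from (i) and one projection step of cylindrical decomposition, which produces $(sd)^{O(1)}$ polynomials of degree at most $2d^2$.

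Suppose that $x_1,\dots,x_m$ are shattered. Let $\theta$ be the decoder's parameters, and let $z$ be the value it receives from the front. For each $j$, and each assignment $\pi$ of pieces to the decoder's units, evaluate the decoder formally on $x_j$ using those pieces. Let $\mathcal P_{j,\pi}$ consist of the output and all differences between net inputs and break-points. These are at most $pW'$ polynomials in $(\theta,z)$, of degree at most $\kappa^L$. By induction over the layers, the assignment actually used at $(\theta,z)$ is the unique $\pi$ that is consistent with the signs of $\mathcal P_{j,\pi}$.

There are at most $(p+1)^{W'}$ assignments. Applying (ii) to the union of all the families $\mathcal P_{j,\pi}$ gives a partition of the values of $\theta$ into

$$
2^{O(W'(W'+L+\log m))}
$$

sets. On each set, the collection $\Pi_j$ of assignments used on $x_j$ as $z$ varies is fixed. Theorem 2.1, applied to the decoder with $z=t$, gives $|\Pi_j|\le2N$.

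Next apply (i) to the front, one layer at a time, as in [BMM98]. This partitions the full parameter space into

$$
2^{O(WL_0(L_0+\log(mW)))}
$$

sets. On each of them, the value of $z$ on each $x_j$ is a fixed polynomial in the parameters, of degree at most $\kappa^{L_0+1}$.

Fix one set from each partition, and substitute these polynomials for $z$. The labels are now determined by the signs of the families $\mathcal P_{j,\pi}$ with $\pi\in\Pi_j$. Together these contain at most $2mNpW$ polynomials, of degree at most $\kappa^{2L+1}$. Applying (i) once more and multiplying the three counts, we obtain

$$
m=O\left(W'^2+WL_0^2+W\log N+WL\log(mW)\right).
$$

An inequality $m\le u+v\log m$, with $v\ge2$, implies $m=O(u+v\log v)$. Since $L\le W$ and $B\ge L\log W$, the theorem follows. ∎

We mention an application of Theorem 2.2 to learning, using the entropy argument of Haussler, Kearns and Schapire [HKS94]. Draw a target network from a product prior, and draw the inputs independently from any distribution. Let $e_m$ be the probability that the Bayes rule mislabels the $m$-th input after seeing the preceding examples. This is at most half the conditional entropy of that label, and it does not increase with $m$. The chain rule for entropy gives

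$$
e_m\le\frac{W\log(2mN)}{2m}=O\left(\frac{W(B+\log m)}{m}\right).
$$

Conversely, take the prior and the points in the definition of $\mathrm{Idim}$, with the uniform distribution on those points. Then $e_m\ge1/4$ whenever $m\le\mathrm{Idim}/2$. The lower bounds of the next section therefore apply to Bayesian learning as well.

## 3 LOWER BOUND

We now show that the factor saved above cannot in general be increased. Here $\mathrm{VP}=\mathrm{VNP}$ means that the permanent has arithmetic circuits of polynomial size over $\mathbf R$.

**Theorem 3.1** *Let $\sigma$ be a piecewise polynomial function that is not a polynomial and has a piece of degree at least two. There are constants $c,C>0$ such that, for all sufficiently large $L$ and all $W$ with $\log W\le L\le W^c$, the following hold.*

*(a) If $\log W\ge CL/(\log L)^{1/4}$, there is a network with*

$$
\mathrm{VCdim}\ge\mathrm{Idim}\ge\frac{c\,WL^2}{\log\log L}.
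$$

*(b) If $\mathrm{VP}=\mathrm{VNP}$, there is a network with*

$$
\mathrm{VCdim}\ge\mathrm{Idim}\ge c\,W\,B(L,W).
$$

*In each case the network has at most $L$ layers and $W$ parameters, and all its hidden units have activation $\sigma$. It has a bottleneck with $L_0=1$ and $W'\le\sqrt W$.*

Combining this with Section 2 gives the exact orders announced above.

**Corollary 3.1** *Fix $\sigma$ as in Theorem 3.1 and $\alpha\in(0,1/4)$, and let $W=\lceil2^{L/(\log L)^\alpha}\rceil$. Among networks with activation $\sigma$, at most $L$ layers and at most $W$ parameters, the largest value of $\mathrm{Idim}$ is*

$$
\Theta\left(\frac{WL^2}{\log\log L}\right).
$$

*The same holds for the largest VC dimension among those that have a bottleneck with $L_0=1$ and $W'\le\sqrt W$.*

*If either maximum is $o(WB)$ along any sequence with $L\to\infty$ and $\log W\le L\le W^{o(1)}$, then $\mathrm{VP}\ne\mathrm{VNP}$.*

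For the first choice of $W$, the bounds of [BHLM19] and [BMM98] have orders $WL^2/(\log L)^\alpha$ and $WL^2$, respectively.

The construction stores an integer $A$ as the weight $16^A$. High powers of this weight are computed once. When some digits have been removed from $A$, these powers can be updated by multiplication, without being recomputed. To read the digits we use the polynomials

$$
\Theta_j(X,Y)=\sum_{a=0}^{2^j-1}(-1)^aX^aY^{a^2}.
$$

In what follows, an arithmetic circuit has affine gates of arbitrary fan-in and product gates of fan-in two. Its size is its number of edges. A threshold gate outputs $1$ if an affine function of its arguments is positive, and $0$ otherwise.

**Lemma 3.1** *Let $S\ge\max(n,2)$. Suppose that, for every $j\le n$ and every real $y>0$, an arithmetic circuit of size at most $S$ and depth at most $T$ computes $\Theta_j(X,y)$ from the monomials $X^e$ with $0\le e<2^n$. Put*

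$$
G=\left\lceil n/\lfloor\log S\rfloor\right\rceil,\qquad T'=T+4+\lceil\log(G+1)\rceil .
$$

*For every $R\ge1$, some circuit of affine, product and threshold gates computes all the binary digits of any integer $0\le A<2^{nR}$ from the input $16^A$. Its depth is at most $2n+RT'$ and its size is $O(R^2S^4)$. On these inputs, no threshold gate has argument zero.*

PROOF We first show how to read one digit. Suppose that $0\le A<2^b$ and $j\le b$, and put $M=2^{b-j}$. Evaluate $\Theta_j$ at

$$
X=4^{1-M}16^A,\qquad Y=4^{-M}. \tag{5}
$$

The ratio of the absolute values of terms $a+1$ and $a$ is

$$
4^{2(A-M(a+1))+1}.
$$

This is at least $4$ when $a<\lfloor A/M\rfloor$, and at most $1/4$ otherwise. So the largest term has index $\lfloor A/M\rfloor$, and the absolute values of all other terms sum to at most $2/3$ of its absolute value. The polynomial is therefore nonzero at (5), with sign $(-1)^{\lfloor A/M\rfloor}$. A threshold gate now returns $\beta_j$, the $j$-th most significant of the $b$ digits of $A$.

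We use $R$ rounds, with $b=nR,n(R-1),\dots,n$. Let $\mathcal E$ be the set of exponents used by any of the $nR$ circuits that are needed, so that $|\mathcal E|\le nRS$. At the start of each round we have the numbers $16^{eA}$ for all $e\in\mathcal E$, where $A$ is the part of the integer not yet read. Initially they are obtained by repeated squaring followed by balanced products. This takes depth at most $2n$ and size $O(n|\mathcal E|)$.

In a round, one affine layer forms the monomials in the values $X$ of (5), for all $j\le n$. The given circuits and one threshold layer then compute $\beta_1,\dots,\beta_n$ in parallel. To replace $A$ by $A-\sum_j\beta_j2^{b-j}$, we must multiply each $16^{eA}$ by

$$
\prod_{j=1}^n16^{-e\beta_j2^{b-j}}. \tag{6}
$$

Divide the digits into $G$ groups of at most $\lfloor\log S\rfloor$ digits. One threshold layer computes an indicator for each possible value of each group, using half-integer thresholds. The contribution of a group to (6) is a linear combination of its indicators. A balanced product of $G+1$ factors completes the update.

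A round has depth at most $T'$ and size $O(nS+|\mathcal E|GS)=O(RS^4)$. ∎

PROOF OF THEOREM 3.1 Take $n=\lfloor L/4\rfloor$ and $S=\lceil W^{1/20}\rceil$, and assume $c\le1/20$. Then $n\le S$ and $G=O(L/\log W)$. We verify the hypothesis of Lemma 3.1 in each case, build the network, and finally replace its gates by units with activation $\sigma$.

For (a) we use Theorem 1.1 of [Fri26]. For every sufficiently large $j$, it provides an integer $h\ge0$ and an identity

$$
Y^h\Theta_j(X,Y)=\sum_{u=1}^k\prod_{v=1}^rQ_{uv}(X,Y).
$$

Here each $Q_{uv}\in\mathbf Q[X,Y]$ has at most $t$ monomials, and $\log(krt)=O(j/(\log j)^{1/4})$. In the representation constructed there, $r\le\log j$ and every factor has degree less than $2^j$ in $X$ (see equation (2.4) and Section 5 of that paper).

Substitute $Y=y$ and divide by $y^h$. This gives a circuit of size $O(krt)$ and depth $2+\lceil\log r\rceil$. For bounded $j$ we use the defining sum instead. If $C$ is large enough, all these circuits have size at most $S$. Moreover $G=O((\log L)^{1/4})$. Thus $T'=O(\log\log L)$.

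For (b), write $a=\sum_{i<j}b_i2^i$. Divide these digits into $d$ consecutive groups $b^{(0)},\dots,b^{(d-1)}$ of length $w=\lfloor c_1\log W\rfloor$, the last possibly shorter. Here $c_1>0$ is a small constant. Let $\delta_\gamma$ be the product of literals that tests whether a group equals the string $\gamma$. Consider

$$
F(\xi,\eta)=\sum_{b\in\{0,1\}^j}(1-2b_0)\prod_{i,i'<j}\bigl(1+b_ib_{i'}(\eta_{ii'}-1)\bigr)\prod_{u<d}\ \sum_\gamma\xi_{u,\gamma}\,\delta_\gamma(b^{(u)}).
$$

The summand has a formula of size $s=O(L^22^w)$. By Valiant's completeness theorem [Val79], $F$ is a projection of a permanent of order $s^{O(1)}$. Under our hypothesis it therefore has a circuit of size $s^{O(1)}$.

Substitute the constants $\eta_{ii'}=y^{2^{i+i'}}$. The resulting polynomial has degree $d$ in $\xi$. By the depth reduction theorem [VSBR83], it has a circuit of size $(sd)^{O(1)}$ and depth $O(\log 2d)$, since sums may have arbitrary fan-in. Reading $\gamma$ as an integer and substituting $\xi_{u,\gamma}=X^{\gamma2^{wu}}$ gives $\Theta_j(X,y)$. The size is at most $S$ if $c_1$ and $c$ are small enough. As $d=O(L/\log W)$, we obtain $T'=O(\log(2+L/\log W))$.

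In either case put $R=\lfloor L/(4T')\rfloor$ and $K=\lfloor W/2\rfloor$. Following [BMM98], we use inputs $(u,v)$, where $u$ and $v$ are standard basis vectors in $\mathbf R^K$ and $\mathbf R^{nR}$. The first gate computes

$$
z=\sum_{i=1}^K16^{A_i}u_i .
$$

The circuit of Lemma 3.1 extracts the digits $\beta_1,\dots,\beta_{nR}$ of the selected integer. The output is

$$
\sum_{j=1}^{nR}\mathbf 1\left[\beta_j+v_j>\tfrac32\right]-\tfrac12 .
$$

Thus the label of $(e_i,e_j)$ is the $j$-th digit of $A_i$. Choose the $A_i$ independently and uniformly from $\{0,\dots,2^{nR}-1\}$, and keep all other parameters fixed. The labels of all $KnR=\Omega(WL^2/T')$ inputs are then independent and uniform. The depth is at most $2n+RT'+3\le L$. Apart from the first gate, the circuit has size $O(W^{3/10})$.

It remains to use only the activation $\sigma$. We do this by scaling, in the manner of [KS97]. Choose a point $u_0$ inside a polynomial piece with $\sigma'(u_0)\sigma''(u_0)\ne0$. As $\varepsilon\to0$,

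$$
\frac{\sigma(u_0+\varepsilon s)-\sigma(u_0)}{\varepsilon\sigma'(u_0)}\to s,
\qquad
\frac{\sigma(u_0+\varepsilon s)+\sigma(u_0-\varepsilon s)-2\sigma(u_0)}{\varepsilon^2\sigma''(u_0)}\to s^2,
$$

uniformly on compact sets. This simulates affine gates. It also simulates product gates, because $4ss'=(s+s')^2-(s-s')^2$.

Next choose a break-point $\tau$ with different polynomials $\phi_-$ and $\phi_+$ on its two sides, and an order $i\le l$ with $\phi_-^{(i)}(\tau)\ne\phi_+^{(i)}(\tau)$. Only finitely many threshold arguments occur in our construction, and none is zero. Choose $\rho>0$ so that all of them exceed $(i+1)\rho$ in absolute value. As $\varepsilon\downarrow0$,

$$
\frac1{(\varepsilon\rho)^i}\sum_{k=0}^i(-1)^{i-k}\binom ik\sigma\bigl(\tau+\varepsilon(s+k\rho)\bigr)
$$

converges locally uniformly to $\phi_+^{(i)}(\tau)$ for $s>i\rho$, and to $\phi_-^{(i)}(\tau)$ for $s<-i\rho$. After an affine normalization, this simulates a threshold gate.

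Each hidden gate has now become an affine combination of $O(1)$ units in one layer. We absorb these combinations into the weights of later units. The depth does not increase and the size grows by a constant factor, so the decoder has at most $\sqrt W$ parameters. The first gate becomes a single unit, with the independent weights $\varepsilon16^{A_i}$.

By induction over the layers, all simulated values converge to the original ones. There are only finitely many inputs and choices of the $A_i$, so one sufficiently small $\varepsilon$ preserves every label. Substituting the two bounds on $T'$ proves (a) and (b). ∎
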